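# Exponential Rates for In-Context Nonlinear Regression with Transformers: Softmax Attention as Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can build polynomial features with attention and use them to regress in context. For noiseless tasks, the known guarantee for this mechanism is a risk of order $1/n$ in the context length $n$. We determine the best rates that the architecture allows, and find that they depend sharply on the attention activation. With softmax, an attention-only transformer of fixed size and polynomially bounded weights has risk $e^{-cn}$, which is optimal up to a logarithm in the exponent. With ReLU attention of depth $D$, the best risk is $n^{-\Theta(D3^D)}$. The lower bound also covers linear attention, arbitrary real weights and polynomially many heads. Softmax therefore needs exponentially fewer examples than these surrogates at every fixed depth. Finally, a single softmax network of fixed size learns all analytic functions on an interval at the rate $\exp(-n^{1/3+o(1)})$, and the exponent $1/3$ is optimal. The softmax constructions use token positions as the nodes of an exponentially accurate quadrature rule.

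## 1 Introduction

In-context learning (ICL) is the ability of a transformer [Vaswani et al., 2017] to infer a task from examples in its prompt while its weights stay fixed. Regression is the standard setting in which to study it [Garg et al., 2022]. Much of the theory replaces softmax by linear or ReLU attention, since these multiply numbers exactly.

Hsu et al. [2026] use this property to make attention a featurizer. Their transformer has $O(dn)$ ReLU heads per block, builds the monomials of degree at most $d$, and attains approximation error $O(1/n)$ on noiseless polynomial tasks. They expect that fewer heads suffice. Their ReLU and softmax models perform similarly in experiments, which suggests to them that the activation matters little for this problem.

A noiseless polynomial is determined by a fixed number of generic examples. Any error that remains on a long prompt is therefore imposed by the network. We ask how small this error can be over all choices of weights, and whether the activation changes the answer. Our contributions are the following.

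1. **Exponential rates for softmax.** A softmax transformer whose size does not depend on $n$ has risk $e^{-cn}$ (Theorem 1). It uses the positional encoding of Hsu et al. and no feedforward layers. Empirical risk minimization on $O(n)$ tasks gives exponentially small error on most prompts (Corollary 1).
2. **Power laws for ReLU and linear attention.** At depth $D$, no weights give risk below $n^{-O(D3^D)}$. A fixed-size ReLU network attains an exponent of this order (Theorem 2).
3. **One network for all degrees.** A softmax network whose size depends on neither $n$ nor the degree competes with the best polynomial of degree about $n^{1/3}$. Its rate on analytic functions is optimal up to logarithms in the exponent (Theorem 3).

| Best risk at fixed depth and polynomial size | Polynomials of fixed degree | Analytic functions |
|---|---|---|
| Softmax attention | $\exp(-n^{1+o(1)})$ | $\exp(-n^{1/3+o(1)})$ |
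| ReLU attention, large depth $D$ | $n^{-\Theta(D3^D)}$ | at least $n^{-O(D3^D)}$ |

### 1.1 Related Works

For noisy nonparametric regression, transformers attain minimax or nearly minimax rates [Kim et al., 2024; Ching et al., 2026; Anato et al., 2026]. These rates are power laws set by the noise. High-accuracy constructions instead unroll an iterative solver, at depth $O(\log(1/\epsilon))$ [Bai et al., 2023; Yan et al., 2026] or, with Newton's method, $O(\log\log(1/\epsilon))$ [Fu et al., 2023; Giannou et al., 2024]. The size of our softmax network does not depend on $\epsilon$.

Liu et al. [2025] prove that one softmax head cannot multiply exactly, and advocate polynomial architectures for high precision. We show that a fixed number of heads and layers multiply with error exponentially small in the sequence length. Collins et al. [2024] separate softmax from linear attention for one layer. We know of no earlier exponential separation in context length that holds against every fixed depth.

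The closest lower bound is that of Gatmiry et al. [2024], who rescale a regression instance to bound depth in terms of a condition number. We also use a rescaling. We combine it with the spline structure of ReLU transformers [Lai et al., 2024] and with piece counting [Bartlett et al., 1998; Telgarsky, 2016] to bound the error on typical prompts.

Several other ingredients are borrowed. Softmax attention over a Gaussian measure is affine [Castin et al., 2025], and the trapezoidal rule converges exponentially [Trefethen and Weideman, 2014]. We use counting by uniform attention [Weiss et al., 2021], finite differences of an activation [Pinkus, 1999], and the median of shifted approximations [Lu et al., 2021]. Theorem 3 uses interpolation at samples near Chebyshev points [Boyd and Xu, 2009], and its lower bound follows the stability reasoning of Platte et al. [2011].

**Notation.** The sequence length is $\ell=n+1$. A quantity is *polynomially bounded* if its magnitude is $n^{O(1)}$, and $O^*(\epsilon)$ means $n^{O(1)}\epsilon$. Positive constants $c,C$ do not depend on $n$. All results are stated for sufficiently large $n$.

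## 2 Problem Setup

### 2.1 In-Context Regression

Draw a task $f\sim\mathcal D_F$ and, independently, inputs $x_1,\dots,x_n,x$ i.i.d. from $\mathcal D_X$. With $y_i=f(x_i)$, the prompt and the risk of a predictor $G$ are
$$\mathbf s=(x_1,y_1,\dots,x_n,y_n,x),\qquad \mathcal R(G)=\mathbb E|G(\mathbf s)-f(x)|^2.$$
We write $\mathcal R_f(G)$ when $f$ is held fixed. Inputs lie in $\mathbb R^p$, and $\mathbf v(x)\in\mathbb R^w$ lists the $w=\binom{p+d}{d}$ monomials of degree at most $d$.

**Assumption 1 (Approximability and conditioning).** $\mathcal D_X$ is supported on a bounded set $X$, and $\Sigma=\mathbb E[\mathbf v(x)\mathbf v(x)^T]$ is positive definite. The tasks are uniformly bounded on $X$, and each is within $\delta$ in $L^\infty(X)$ of a polynomial of degree at most $d$.

The assumptions of Hsu et al. imply this one. Lower bounds also require the tasks to vary.

**Assumption 2 (Diffuse polynomial tasks).** Assumption 1 holds with $\delta=0$ and $d\ge1$. The law $\mathcal D_X$ has a bounded density. The coefficient vector of $f$ has a density that is bounded below on some ball. For some $C_0\geq1$ and all $t\in[1/2,1]$, the laws of $tx$ and $f(\cdot/t)$ are within total variation distance $C_0(1-t)$ of $\mathcal D_X$ and $\mathcal D_F$, respectively.

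This holds when inputs and coefficients are uniform on convex bodies, because a linear map within $\epsilon$ of the identity displaces $O(\epsilon)$ of such a body's volume. In particular, it covers the polynomial experiments of Hsu et al.

### 2.2 Transformer Architecture

**Definition 1 (Transformer networks).** The input is a matrix with $d_{\rm embed}$ rows and $\ell$ columns, called tokens. Column $j$ contains $x_j$, $y_j$, the constant $1$, and the positional encoding
$$\mathcal I_j=(\cos\theta_j,\sin\theta_j),\qquad \theta_j=\frac{j\pi}{2\ell}.$$
Its other entries are zero, and $(x_\ell,y_\ell)=(x,0)$. A head is the map
$$H\mapsto VH\,\sigma\big((KH)^TQH\big),$$
where $\sigma$ is the identity, entrywise ReLU, or columnwise softmax. A block adds the sum of $m$ heads to $H$. It then applies a residual columnwise ReLU feedforward network (FFN) with $L_{\rm FFN}$ layers of width $w_{\rm FFN}$. A network of depth $D$ composes $D$ blocks and outputs the label entry of the last column. It is *attention-only* if it has no FFNs.

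**Definition 2 (Size).** A family of networks indexed by $n$ has *polynomial size* if $D$ and $L_{\rm FFN}$ are fixed, while $m$, $d_{\rm embed}$, $w_{\rm FFN}$ and all weights are polynomially bounded. It has *fixed size* if, in addition, $m$, $d_{\rm embed}$ and $w_{\rm FFN}$ are fixed.

The networks of Hsu et al. have polynomial size.

## 3 In-Context Polynomial Regression

### 3.1 Regression with One Division

Let $\Sigma_n=\frac1n\sum_{i\le n}\mathbf v(x_i)\mathbf v(x_i)^T$ and $\mathbf b_n=\frac1n\sum_{i\le n}y_i\mathbf v(x_i)$. By Cramer's rule, the least squares prediction is $\nu/z$, where
$$z=\frac{3\det\Sigma_n}{\det\Sigma},\qquad \nu=\frac{3\,\mathbf v(x)^T\operatorname{adj}(\Sigma_n)\,\mathbf b_n}{\det\Sigma}.\tag{1}$$

**Lemma 1 (Reduction to division).** Suppose Assumption 1 holds and $G$ is polynomially bounded. If $|G(\mathbf s)-\nu/z|\le\epsilon$ whenever $z\in[2,4]$, then $\mathcal R(G)\le12\delta^2+2\epsilon^2+e^{-cn}$.

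It therefore suffices to multiply and divide accurately.

### 3.2 Realizing Division In-Context

**Softmax attention.** Suppose the tokens carry consecutive integers $k\in[-J,J]$ and their squares. A head with score $(2k-zk^2)/J$ and value $k$ returns the mean of a discrete Gaussian centered at $1/z$. By Poisson summation, this mean is $1/z+O(e^{-cJ})$. One head thus divides, and three divisions give a square.

The difficulty is that $k$ and $k^2$ are needed to exponential accuracy before any accurate arithmetic is available. We first approximate them from the sinusoidal encoding, and then remove the error by counting tokens.

**Lemma 2 (Softmax arithmetic).** Fix $B>0$, and let $u,v$ be rows with entries bounded by $n^B$. Fixed-size attention-only softmax networks compute the following in all columns $i$ at once.

(a) With error $O^*(e^{-n/16})$: the product $u_iv_i$, and $1/u_i$ if $u_i\in[1,4]$.

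(b) With error $O^*(e^{-\sqrt n})$: $e^{u_i}$ if $u_i\le B\log n$; $\log u_i$ if $u_i\ge n^{-B}$; and $1/u_i$ if $|u_i|\ge n^{-B}$.

A column that violates a condition in (a) or (b) does not affect the others.

**ReLU attention.** Here products are exact and division is approximate. One block performs a step of long division in base $\ell$, with each token testing one candidate digit. The same blocks tabulate powers of all possible digits. The remaining blocks use these tables to sum a long geometric series.

**Lemma 3 (ReLU division).** Fix an integer $r\ge2$. Suppose token $j$ carries $j-1$, and all tokens carry the same $z\in[2,4]$. A fixed-size attention-only ReLU network of depth $2r+4$ computes $1/z$ with error at most $(4\ell^{-r})^{9^r}$.

The three lemmas are proved in Appendix B.

## 4 Optimal Rates for In-Context Polynomial Regression

### 4.1 Error Analysis

**Theorem 1 (Exponential rate for softmax).**

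(a) Under Assumption 1, a fixed-size attention-only softmax family satisfies
$$\mathcal R(G_n)\le12\delta^2+e^{-cn}.$$
Its size depends only on $d$ and $p$.

(b) Under Assumption 2, every polynomial-size family, with any of the three activations, satisfies $\mathcal R(G_n)\ge e^{-Cn\log n}$ for some $C$.

**Theorem 2 (Power law for ReLU and linear attention).**

(a) Under Assumption 2 there is $b_0>0$, depending only on $\mathcal D_X$ and $\mathcal D_F$, with the following property. Let $G$ be any depth-$D$ network whose heads are ReLU or linear. Its weights, embedding dimension and positional encoding may be arbitrary. Put
$$\Delta=3^D+d,\qquad P=\Big[3^Dm\ell^2\big(1+3^Dw_{\rm FFN}\ell\big)^{L_{\rm FFN}}\Big]^D.$$
Then, with probability at least $1/2$ over the prompt,
$$|G(\mathbf s)-f(x)|\ge b_0\,(128\,C_0\,\ell\,\Delta P)^{-\Delta}.\tag{2}$$
In particular, if $D$ is fixed and $m,w_{\rm FFN}\le n^A$, then $\mathcal R(G)\ge n^{-CD3^D}$, where $C$ depends only on $A$, $d$ and $L_{\rm FFN}$.

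(b) Under Assumption 1 there is $D_0=O(1+\log w)$ such that, for each $D\ge D_0+3$, a fixed-size attention-only ReLU family of depth $D$ satisfies
$$\mathcal R(G_n)\le12\delta^2+C_D\,n^{-(D-D_0)3^{D-D_0}}.$$

**Remark 1.** Under Assumption 2, softmax reaches risk $\epsilon$ with $O(\log(1/\epsilon))$ examples and a constant number of weights, each of magnitude $\operatorname{polylog}(1/\epsilon)$. By Lemma 4, it suffices to store the weights and block outputs with $O(\log(1/\epsilon))$ bits. At any fixed depth, ReLU and linear attention need $nm(1+w_{\rm FFN})\ge\epsilon^{-\Omega(1)}$, even in exact arithmetic.

**Remark 2.** For fixed $d$ and $p$, the best ReLU exponent is $\Theta(D3^D)$. For linear attention without FFNs, the proof of (2) applies with $P=1$, so the exponent is at most $2(3^D+d)$. The breakpoints of ReLU therefore gain a factor of order $D$ over every such network, including those that run Newton's iteration.

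Bound (2) holds for a trained network however it was trained. On the softmax side, a small training set suffices.

**Corollary 1 (Generalization).** Suppose Assumption 1 holds with $\delta=0$. Let $\hat G$ minimize the squared loss on $L$ independent training prompts, over softmax networks with the size and weight bound of Theorem 1(a). There are $c,C>0$ such that, if $L\le e^{cn}$, then with probability at least $1-e^{-cn}$ over the training set,
$$\mathbb P_{\mathbf s}\big(|\hat G(\mathbf s)-f(x)|>e^{-cn}\big)\le Cn/L.$$

### 4.2 Proof Sketch of Theorems 1 and 2

Both upper bounds evaluate (1) using Section 3.2.

For Theorem 2(a), multiply every context input by $t$, keeping the labels and the query fixed. The correct answer becomes $f(x/t)$, which has a pole at $t=0$. The output is a spline in $t$ with degree at most $3^D$ and at most $P$ pieces, so it cannot follow the answer too closely. For $1-t$ a small multiple of $1/n$, the prompt distribution barely changes. The error thus occurs on typical prompts.

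For Theorem 1(b), all context inputs fall in one tiny cube with probability $e^{-O(n\log n)}$. On this event, a network with a polynomial Lipschitz constant cannot recover the slope of the task. Appendix C gives the full proofs.

## 5 Analytic Functions and Beyond

The size of the network in Theorem 1 depends on the degree. Lemma 2(b) removes this dependence, since a product of many factors becomes a sum of logarithms over tokens.

Let $X=[-1,1]$, and let $E_k(f)$ be the uniform distance from $f$ to the polynomials of degree at most $k$. For $\rho>1$, let $\mathcal A_\rho$ consist of the real functions on $X$ that extend holomorphically, with modulus at most $1$, to the Bernstein ellipse of parameter $\rho$.

**Theorem 3 (One network for all degrees).** Let $N=\lfloor n^{1/3}/\log n\rfloor$.

(a) There is a fixed-size attention-only softmax family, with weights depending only on $n$, that has the following property. If $\mathcal D_X$ has a density bounded above and below on $[-1,1]$, then for all measurable $f$ with $|f|\le1$,
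$$\mathcal R_f(G_n)\le9(\log n)^2E_{N-1}(f)^2+e^{-N}.$$
Hence, for every $\rho>1$,
$$\sup_{f\in\mathcal A_\rho}\mathcal R_f(G_n)\le\exp(-c_\rho\, n^{1/3}/\log n).$$

(b) For uniform $\mathcal D_X$, every polynomial-size family satisfies
$$\sup_{f\in\mathcal A_\rho}\mathcal R_f(G_n)\ge\exp\big(-Cn^{1/3}(\log n)^{2/3}\big).$$
If its heads are ReLU or linear, this supremum is at least $n^{-CD3^D}$.

The network splits the context into $N$ batches. In each batch it selects examples near the Chebyshev points and interpolates them. A selection can fail when two examples nearly tie, and this event is only polynomially rare. Each batch therefore computes a penalty that certifies its selections, and the query attends to the batches with the smallest penalties. The proof is in Appendix D.

**Remark 3.** By Jackson's theorem, the same network converges faster than every power of $n$ on each infinitely differentiable task bounded by $1$.

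## 6 Conclusion

In noiseless in-context regression, the attention activation determines the form of the best learning curve. ReLU and linear attention obey power laws at every fixed depth. Softmax turns additional tokens into additional digits of accuracy, and reaches nearly the best rates available to any predictor with a polynomial Lipschitz constant.

These results concern expressivity and empirical risk minimization, and do not show that gradient descent finds the weights. The constructions use unmasked attention, and we have not optimized the exponents in their weight bounds. Theorem 2 does not cover layer normalization or smooth FFN activations, neither of which appears in the architecture of Hsu et al. A logarithmic gap remains in the exponents of Theorems 1 and 3.

## References

- T. Anato, M. Sakai, M. Imaizumi (2026). Softmax transformers adaptively learn heterogeneous functions in in-context nonparametric regression. arXiv:2612.17155.
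- Y. Bai, F. Chen, H. Wang, C. Xiong, S. Mei (2023). Transformers as statisticians. NeurIPS.
- P. Bartlett, V. Maiorov, R. Meir (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*.
- J. Boyd, F. Xu (2009). Divergence (Runge phenomenon) for least-squares polynomial approximation on an equispaced grid and mock-Chebyshev subset interpolation. *Appl. Math. Comput.*
- V. Castin, P. Ablin, J. Carrillo, G. Peyré (2025). A unified perspective on the dynamics of deep transformers. Preprint.
- M. Ching, I. Popescu, N. Smith, T. Ma, W. Underwood, R. Samworth (2026). Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014.
- L. Collins, A. Parulekar, A. Mokhtari, S. Sanghavi, S. Shakkottai (2024). In-context learning with transformers: softmax attention adapts to function Lipschitzness. arXiv:2402.11639.
- D. Fu, T.-Q. Chen, R. Jia, V. Sharan (2023). Transformers learn to achieve second-order convergence rates for in-context linear regression. arXiv:2310.17086.
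- S. Garg, D. Tsipras, P. Liang, G. Valiant (2022). What can transformers learn in-context? NeurIPS.
- K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, S. Kumar (2024). On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698.
- A. Giannou, L. Yang, T. Wang, D. Papailiopoulos, J. Lee (2024). How well can transformers emulate in-context Newton's method? arXiv:2403.03183.
- A. Hsu, Z. Shen, W. Liao, R. Lai (2026). Understanding in-context learning for nonlinear regression with transformers: attention as featurizer. arXiv:2605.05176.
- J. Kim, T. Nakamaki, T. Suzuki (2024). Transformers are minimax optimal nonparametric in-context learners. NeurIPS.
- Z. Lai, L.-H. Lim, Y. Liu (2024). Attention is a smoothed cubic spline. arXiv:2408.09624.
- J. Liu, J. Grogan, O. Dugan, A. Rao, S. Arora, A. Rudra, C. Ré (2025). Towards learning high-precision least squares algorithms with sequence models. arXiv:2503.12295.
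- J. Lu, Z. Shen, H. Yang, S. Zhang (2021). Deep network approximation for smooth functions. *SIAM J. Math. Anal.*
- A. Pinkus (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica*.
- R. Platte, L. Trefethen, A. Kuijlaars (2011). Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Review*.
- T. Rivlin (1990). *Chebyshev Polynomials*, 2nd ed. Wiley.
- M. Telgarsky (2016). Benefits of depth in neural networks. COLT.
- L. Trefethen (2013). *Approximation Theory and Approximation Practice*. SIAM.
- L. Trefethen, J. Weideman (2014). The exponentially convergent trapezoidal rule. *SIAM Review*.
- A. Vaswani et al. (2017). Attention is all you need. NeurIPS.
- G. Weiss, Y. Goldberg, E. Yahav (2021). Thinking like transformers. ICML.
- M. Yan, D. Li, C. Kulick, S. Tang (2026). Transformers can implement preconditioned Richardson iteration for in-context Gaussian kernel regression. arXiv:2605.08475.

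## Appendix A. Relevant Lemmas

We describe a head by the *score* that token $i$ gives token $j$ and by the *value* of token $j$. Because of the constant row, a score can be any sum of products of an affine form in column $i$ and an affine form in column $j$. Each intermediate result is written to a fresh row. Affine combinations of rows are absorbed into later weights.

We repeatedly use the separation of the encoding: for $i\ne j$,
$$1-\langle\mathcal I_i,\mathcal I_j\rangle\ge\frac1{2\ell^2},\qquad|\sin\theta_i-\sin\theta_j|\ge\frac1{2\ell^2}.\tag{3}$$
Both left sides are at least $1-\cos(\pi/2\ell)$.

**Lemma 4 (Stability).** On polynomially bounded inputs, a polynomial-size network has polynomially bounded entries. It is $n^{O(1)}$-Lipschitz in its input and in its weights, for the max norm. Hence, if each block performs its intended step with error $O^*(\epsilon)$ on exact input, the composition has error $O^*(\epsilon)$.

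*Proof.* The network is a fixed number of matrix sums, matrix products and activations, all of polynomial dimension. ReLU is $1$-Lipschitz, and softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$. The first two claims follow by induction, and the last by replacing one step at a time. ∎

**Lemma 5 (Discrete Gaussian mean).** Let $0<a\le1$, $|u|\le1$, $J\ge1$ and $q=e^{-\pi^2/a}$. Then
$$\frac{\sum_{|k|\le J}k\,e^{-ak^2+2auk}}{\sum_{|k|\le J}e^{-ak^2+2auk}}=u-\frac{2\pi q}{a}\sin2\pi u+O\Big(\frac{q^2+e^{-aJ^2/8}}a\Big).$$

*Proof.* Poisson summation gives
$$\Theta(u):=\sum_{k\in\mathbb Z}e^{-a(k-u)^2}=\sqrt{\pi/a}\,\Big(1+2\sum_{s\ge1}q^{s^2}\cos2\pi su\Big)\ge1.$$
The mean over all of $\mathbb Z$ is
$$u+\frac{\Theta'(u)}{2a\Theta(u)}=u-\frac{2\pi q}a\sin2\pi u+O(q^2/a).$$
The truncated mean lies in $[-J,J]$. It therefore differs from the full mean by at most
$$2\sum_{|k|>J}|k|e^{-a(k-u)^2}\le2e^{-aJ^2/8}\sum_{k\in\mathbb Z}|k|e^{-ak^2/8}=O(e^{-aJ^2/8}/a),$$
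where we used $(k-u)^2\ge k^2/4$ for $|k|\geq2$. ∎

We also need the following classical facts [Rivlin, 1990; Trefethen, 2013]. Here $T_k$ is the Chebyshev polynomial, and norms are taken on $[-1,1]$.

**Proposition 1.** Let $Q$ be a polynomial of degree less than $N$, where $N\ge2$.

(i) $\|Q\|_\infty\le(1+\frac2\pi\log N)\max_{1\le k\le N}|Q(\cos\frac{(2k-1)\pi}{2N})|$.

(ii) $\|Q'\|_\infty\le N^2\|Q\|_\infty$.

(iii) The coefficient of $x^{N-1}$ in $Q$ has magnitude at most $2^{N-2}\|Q\|_\infty$.

(iv) Every $f\in\mathcal A_\rho$ satisfies $E_k(f)\le2\rho^{-k}/(\rho-1)$.

## Appendix B. Supplementary Materials for Section 3

### B.1 Proof of Lemma 1

Let $\mathcal E$ be the event that $z\in[2,4]$ and $\Sigma_n\succeq\Sigma/2$. It holds whenever all entries of $\Sigma_n-\Sigma$ are below a suitable constant in magnitude. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2w^2e^{-c'n}$. Since $G$ is polynomially bounded, $\mathcal E^c$ contributes at most $e^{-cn}$ to the risk.

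Write $f=p_f+e$, where $p_f$ is a polynomial of degree at most $d$ and $|e|\le\delta$. Let $\hat f$ be the least squares fit. Then $\hat f-p_f$ is the empirical projection of $e$, so its empirical norm is at most $\delta$. On $\mathcal E$, its $L^2(\mathcal D_X)$ norm is at most $\sqrt2\delta$. The query is independent of the context, so $\mathcal E$ contributes at most $2(1+\sqrt2)^2\delta^2+2\epsilon^2\le12\delta^2+2\epsilon^2$. ∎

### B.2 Proof of Lemma 2

All networks in this proof are fixed-size, attention-only and softmax. Call a row *sharp* if such a network computes it with error $O^*(e^{-n^2})$. Call it *coarse* if, for every fixed $A$, some such network computes it with error $O(n^{-A})$. The size and weight exponent may depend on $A$.

Coarse computations compose. Choose the last network first, and then make its input rows accurate enough to offset its Lipschitz constant.

**Step 1: selection and flags.** Suppose the maximal scores of a token exceed all its other scores by at least $n^{-O(1)}$. After scaling the scores by a power of $n$, the head averages uniformly over the maximizers, with error $O^*(e^{-n^2})$. Similarly, adding a large polynomial multiple of a $\{0,1\}$-valued row to the scores restricts a head to the flagged tokens, with the same error.

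If $|u_i|\ge n^{-O(1)}$, then by (3) the score $u_i\sin\theta_j$ selects $j=\ell$ when $u_i>0$ and $j=1$ when $u_i<0$. A value affine in $\sin\theta_j$ then gives $\mathbf 1\{u_i>0\}$ sharply. A coarse approximation of $u_i$ suffices for this. In particular, every flag $\mathbf 1\{j\le J\}$ is sharp.

**Step 2: coarse polynomials.** Restrict a head to $j\le2$, with score $u_i\mathbf 1\{j=1\}$ and value $\mathbf 1\{j=1\}$. It returns $g(u_i)$, where $g(u)=1/(1+e^{-u})$. Since $g''(1)\ne0$,
$$\frac{g(1+\eta u)+g(1-\eta u)-2g(1)}{\eta^2g''(1)}=u^2+O(\eta^2u^4).$$
Take $\eta$ to be a large negative power of $n$. By polarization, every fixed polynomial in polynomially bounded coarse rows is coarse.

**Step 3: coarse positions.** Let $J_0=\lfloor\sqrt n\rfloor$. For $j\le J_0$ we have $\theta_j=O(n^{-1/2})$. A Taylor polynomial of $\arcsin$ of fixed degree thus recovers $\theta_j$ from $\sin\theta_j$ to any prescribed inverse polynomial accuracy. Hence $j\mathbf 1\{j\le J_0\}$ is coarse.

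Use these tokens as the lattice in Lemma 5, with $J=\lfloor(J_0-1)/2\rfloor$, $k=j-J-1$ and $a=\pi^2/(A\log n)$. Then $q=n^{-A}$, and the output $F$ of the head satisfies
$$\frac{a}{2\pi q}(u-F)=\sin2\pi u+O(n^{-A}).$$
So the sine and cosine of a coarse row with entries in $[0,\pi]$ are coarse.

Give token $j\le J_0$ the angle $\phi_j=j\pi/(2J_0)$ together with its sine and cosine. Let every token $i$ attend to these tokens with score $n^2\cos(\theta_i-\phi_j)$ and value $\phi_j$. Call the exact result $\psi_i$; this row is coarse.

Some $\phi_j$ is within $\pi/(2J_0)$ of $\theta_i$, and those farther than $\pi/J_0$ have weight at most $e^{-cn}$. Hence $|\psi_i-\theta_i|=O(n^{-1/2})$. Now
$$\theta_i=\psi_i+\arcsin(\sin\theta_i\cos\psi_i-\cos\theta_i\sin\psi_i),$$
and a Taylor polynomial again suffices. Thus the position $j$ is coarse on all $\ell$ tokens.

**Step 4: integer division.** Let $b$ be a polynomially bounded positive integer, and let $t$ be a coarse row of integers in $[0,b\ell)$. Put $\tau_i=(t_i+\frac12)/b-\frac12$. The score
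$$2\tau_i(j-1)-(j-1)^2$$
is maximal at $j-1=\lfloor t_i/b\rfloor$, with gap at least $1/b$. Sufficiently small coarse errors do not change the maximizer. Therefore $\lfloor t_i/b\rfloor$ is coarse. Moreover, $\mathcal I_{\lfloor t_i/b\rfloor+1}$ is sharp, because it is read directly from the encoding.

**Step 5: coarse integers are sharp.** Let $M=\lfloor\sqrt\ell\rfloor$, and write $j-1=Mr_j+s_j$ with $0\le s_j<M$. By Steps 4 and 1, the rows $\mathcal I_{r_j+1}$ and $\mathbf 1\{s_j<r_j\}$ are sharp.

Suppose token $i$ holds a coarse integer $k\in[0,M)$. It first reads $\mathcal I_{k+1}$ by Step 4. It then selects among $j\le M^2$ with score $\langle\mathcal I_{k+1},\mathcal I_{r_j+1}\rangle$ and value $\mathbf 1\{s_j<r_j\}$. The maximizers are the $M$ tokens with $r_j=k$, and exactly $k$ of them have value $1$. The head therefore returns $k/M$ sharply.

A coarse integer in $[0,\ell^2]$ has at most five digits in base $M$, and Step 4 extracts them from the top down. So every coarse row of such integers is sharp. In particular, $j$ and $j^2$ are sharp. Only finitely many fixed accuracies $A$ are needed to obtain them, so the resulting network has fixed size.

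**Step 6: part (a).** Let $J=\lfloor n/2\rfloor$ and $k=j-J-1$. Restrict a head to $|k|\le J$, with score $(2k-u_ik^2)/J$ and value $k$. Apply Lemma 5 with $a=u_i/J$ and center $1/u_i$. For $u_i\in[1,4]$, the output is $1/u_i+O^*(e^{-n/16})$.

For $|u|\le1$,
$$u^2=4-4\Big(\frac1{2-u}+\frac1{2+u}\Big)^{-1},$$
and all three reciprocals have arguments in $[1,4]$. Rescaling and polarization give $u_iv_i$. Lemma 4 bounds the accumulated error.

**Step 7: part (b).** For $u\le0$ we have $e^u=1/g(-u)-1$ with $g(-u)\in[\frac12,1]$. Steps 2 and 6 compute this, and a shift by $B\log n$ gives the stated range.

For the logarithm, put $z=n^{B+1}u_i\ge n$, $h=n^{-1/2}$ and $t_j=-(j-1)h$. Compute $e^{t_j}$, and use a head with score $t_j-ze^{t_j}$ and value $t_j$. Its weights are proportional to the density
$$\varphi(t)=z\,e^{t-ze^t}.$$
This density has Fourier transform $z^{-i\omega}\Gamma(1+i\omega)$ and mean $-\gamma-\log z$, where $\gamma$ is Euler's constant. Both $\Gamma(1+i\omega)$ and $\Gamma'(1+i\omega)$ are $O((1+|\omega|)e^{-\pi|\omega|/2})$. Poisson summation therefore gives
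$$h\sum_{t\in h\mathbb Z}\varphi(t)=1+O^*(e^{-\pi^2/h}),\qquad h\sum_{t\in h\mathbb Z}t\varphi(t)=-\gamma-\log z+O^*(e^{-\pi^2/h}).$$

The head omits the nodes $t>0$, where $\varphi(t)\le ze^{-z-(z-1)t}$. It also omits the nodes $t\le-\ell h$, where $\varphi(t)\le ze^t$. These contribute $O^*(e^{-\sqrt n})$ to each sum. An affine function of the output thus equals $\log u_i+O^*(e^{-\sqrt n})$. Finally, $1/u=u\exp(-\log u^2)$.

In Steps 6 and 7, all keys and values depend only on positions. Hence the data in different columns do not interact. ∎

### B.3 Proof of Lemma 3

**Exact operations.** A block with a fixed number of ReLU heads performs any fixed collection of the following operations, in all columns at once.

- *ReLU and sums.* Score $u_i$ with value $1/\ell$ gives $(u_i)_+$. Score $1$ with value $u_j$ gives $\sum_ju_j$.
- *Positions.* Put $u_{ij}=2\ell^2(\sin\theta_i-\sin\theta_j)$. By (3), $\sum_j[(u_{ij})_+-(u_{ij}-1)_+]=i-1$.
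- *Triple products.* Let $U$ be a polynomial bound on all $|a_ib_j|$, and put $S_{ij}=U-4U\ell^2(1-\langle\mathcal I_i,\mathcal I_j\rangle)$. By (3),
$$\sum_j\big[(a_ib_j+S_{ij})_+-(S_{ij})_+\big]c_j=a_ib_ic_i.$$

The last identity is a variant of the Interaction Lemma used by Hsu et al., in which two heads serve every token. It follows that $s$ blocks can multiply $3^s$ factors.

**Long division.** For $\varsigma\in\{0,\frac13,\frac23\}$, let $u=1/z+\varsigma\ell^{-r}\in(0,1)$. Call $\varsigma$ *good* if $\ell^ru$ is at distance at least $1/8$ from $\mathbb Z$. At least two of the three shifts are good. We run all three in parallel and analyze a good one.

Let $k_1,\dots,k_r$ be the first digits of $u$ in base $\ell$. Let $\rho_i$ be $z$ times the fractional part of $\ell^iu$. Then
$$\rho_0=1+\varsigma\ell^{-r}z,\qquad\rho_i=\ell\rho_{i-1}-k_iz.$$
Put $\eta=\ell^{-r}/8$. Goodness implies $\rho_i\in[\eta,z-\eta]$ for $i\le r$. The function
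$$\chi(v)=\eta^{-1}\big[v_+-(v-\eta)_+-(v-z+\eta)_++(v-z)_+\big]$$
equals $1$ on $[\eta,z-\eta]$ and vanishes outside $(0,z)$. Thus, for $0\le k<\ell$,
$$\chi(\ell\rho_{i-1}-kz)=\mathbf 1\{k=k_i\}.$$
Once $\rho_{i-1}$ is known and token $k+1$ carries $kz$, four heads can broadcast any entry of token $k_i+1$.

Block $1$ computes $kz$. For $1\le i\le r$, block $i+1$ broadcasts $k_iz$, which determines $\rho_i$. In parallel, these $r+1$ blocks compute $k^e$ and $z^e$ for all $e\le3^{r+1}$. Block $r+2$ broadcasts all the powers $k_i^e$ with $e\le3^{r+1}$.

**Geometric series.** The number $c=\sum_{i\le r}k_i\ell^{-i}$ satisfies $|1-cz|\le4\ell^{-r}$. Therefore
$$\Phi=c\sum_{e=0}^{9^r-1}(1-cz)^e\qquad\text{satisfies}\qquad|\Phi-1/z|\le(4\ell^{-r})^{9^r}.$$
As a polynomial in $(k_1,\dots,k_r,z)$, $\Phi$ has degree less than $2\cdot9^r$. Each of its monomials is a product of at most
$$\frac{2\cdot9^r}{3^{r+1}}+r+1\le3^r$$
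stored powers, since $r\ge2$. The number of monomials depends only on $r$. So $r$ further blocks compute $\Phi$.

Two more blocks take the median of the three copies. The first computes the minimum and maximum of two copies, and the second clips the third copy to that interval. The median lies between the results of two good shifts. The total depth is $2r+4$. ∎

## Appendix C. Supplementary Materials for Section 4

### C.1 Proof of Theorem 1

(a) By Lemma 2(a), token $j$ computes $\mathbf v(x_j)$, $y_j\mathbf v(x_j)$ and $\mathbf 1\{j\le n\}\mathbf v(x_j)\mathbf v(x_j)^T$. A head with zero scores and values scaled by $\ell/n$ gives $\Sigma_n$ and $\mathbf b_n$. The last token computes $z$ and $\nu$ with a fixed number of products, and then computes $\nu/z$. By Lemma 4, the error is $O^*(e^{-n/16})$ whenever $z\in[2,4]$, and the output is always polynomially bounded. Apply Lemma 1.

(b) By Lemma 4, $G_n$ is $n^B$-Lipschitz for some $B$. Let $\epsilon=n^{-B-1}$. Since $X$ is bounded, some cube of side $\epsilon$ has mass at least $c\epsilon^p$. Let $\bar x$ be its center, and put $g(x)=\eta\langle\mathbf e_1,x-\bar x\rangle$. Choose the constant $\eta>0$ so that the coefficient norm of $g$ is at most half the radius of the ball in Assumption 2.

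The density of $\mathcal D_X$ is bounded, so $|g(x)|\ge c_1$ with probability at least $1/2$, for some constant $c_1>0$. Suppose this holds and all context inputs lie in the cube. The predictions for $f$ and $f+g$ then differ by at most $\eta/n$, while their targets differ by at least $c_1$. One of the two errors is at least $c_1/3$.

Integrate over $f$ in the concentric ball of half the radius. The coefficient density is bounded below at both $f$ and $f+g$, so
$$\mathcal R(G_n)\ge c'(c\epsilon^p)^n\ge e^{-Cn\log n}.\qquad∎$$

### C.2 Proof of Theorem 2

(a) Fix $f,x_1,\dots,x_n,x$, and set
$$\mathbf s_t=(tx_1,y_1,\dots,tx_n,y_n,x).$$
This is a prompt for the task $f(\cdot/t)$.

**Counting pieces.** The input matrix is affine in $t$. Suppose that on some interval all entries entering block $k$ are polynomials of degree at most $3^{k-1}$. The $m\ell^2$ scores have degree at most $2\cdot3^{k-1}$. Their sign changes cut the interval into at most $3^km\ell^2$ parts. On each part, the attention output has degree at most $3^k$.

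Each FFN layer preserves this degree bound and multiplies the number of parts by at most $1+3^kw_{\rm FFN}\ell$. Hence $G(\mathbf s_t)$ is a polynomial of degree at most $3^D$ on each of at most $P$ intervals.

**Error on one piece.** Let $f_d$ be the homogeneous part of $f$ of degree $d$. Almost surely $f_d(x)\ne0$, so we may fix $b_0>0$ with $\mathbb P(|f_d(x)|\ge b_0)\ge7/8$. Assume $|f_d(x)|\ge b_0$.

If $G(\mathbf s_t)$ equals the polynomial $Q(t)$ on a piece, then
$$W(t)=t^d\big(f(x/t)-Q(t)\big)$$
is a polynomial of degree at most $\Delta$ with $W(0)=f_d(x)$. Factor it over $\mathbb C$ as $W(t)=f_d(x)\prod_\zeta(1-t/\zeta)$. For $0<t\le1$ and $0<\rho\le1$, the condition $|t-\zeta|\ge\rho$ implies
$$|1-t/\zeta|\ge\frac{|t-\zeta|}{1+|t-\zeta|}\ge\frac\rho2.$$
Take the union over all roots and pieces. Outside a set of $t\in(0,1]$ of measure at most $2\rho\Delta P$,
$$|G(\mathbf s_t)-f(x/t)|\ge b_0(\rho/2)^\Delta.\tag{4}$$

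**Returning to the prompt distribution.** Let $h=1/(8C_0\ell)$ and $\rho=h/(8\Delta P)$. Draw $t$ uniformly from $[1-h,1]$, independently of the prompt. Then (4) holds with probability at least $\frac78\cdot\frac34$.

For each such $t$, the law of $(f(\cdot/t),tx_1,\dots,tx_n,x)$ is within total variation distance $\ell C_0h=\frac18$ of the original law. So (2) holds with probability at least $\frac{21}{32}-\frac18>\frac12$. Substituting $m,w_{\rm FFN}\le n^A$ gives the bound on the risk.

(b) We use the exact operations of Appendix B.3. Two blocks compute $j-1$ and the flag $\mathbf 1\{j\le n\}=1-(j-n)_+$. The summands of $\Sigma_n$ and $\mathbf b_n$ take $\lceil\log_3(2d+1)\rceil$ blocks, and their sums take one more. Then $z$ and $\nu$ take $\lceil\log_3(w+1)\rceil$ blocks. Lemma 3 and one last product give $\nu/z$ with error $O(n^{-r9^r})$ when $z\in[2,4]$.

The depth is $D_1+2r$ with $D_1=O(1+\log w)$. Set $D_0=D_1+1$ and $r=\lceil(D-D_0)/2\rceil\ge2$, and pad with a zero block if necessary. Since $2r9^r\ge(D-D_0)3^{D-D_0}$, Lemma 1 completes the proof. ∎

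### C.3 Proof of Corollary 1

Let $G_n$ have risk at most $e^{-c_1n}$, put $\epsilon=e^{-c_1n/8}$, and suppose $L\le e^{c_1n/4}$. By Markov's inequality, the sum of the squared training errors of $G_n$ is at most $\epsilon^2$, except with probability $e^{-c_1n/2}$. In that case every training error of $\hat G$ is at most $\epsilon$.

The class has a fixed number of polynomially bounded parameters. By Lemma 4, it has a uniform $\epsilon$-cover of size at most $e^{C_1n}$. Let $\beta=(C_1+1)n/L$. Suppose a member of the cover has error above $2\epsilon$ with probability greater than $\beta$. The chance that all its training errors are at most $2\epsilon$ is at most $e^{-\beta L}$. By a union bound, this happens for some such member with probability at most $e^{-n}$.

Outside these two events, the member nearest to $\hat G$ shows that $\mathbb P_{\mathbf s}(|\hat G(\mathbf s)-f(x)|>3\epsilon)\le\beta$. ∎

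## Appendix D. Results for Analytic Functions

### D.1 Proof of Theorem 3(a)

Arithmetic is performed by Lemma 2. We describe the exact computation, from which the network differs by $O^*(e^{-\sqrt n})$ in every quantity that is used.

**Layout.** Split the first $N\lfloor n/N\rfloor$ examples into $N$ consecutive batches of equal size. Also label the first $N^3$ tokens by triples $(b,k,j)\in\{1,\dots,N\}^3$. These tokens serve as workers. By Steps 1, 4 and 5 of Appendix B.2, the batch indices, the labels, their squares, $(-1)^k$ and $\mathbf 1\{j=k\}$ are sharp. A large negative multiple of a squared label difference thus restricts a head to any specified batch or group of workers.

By Step 3 of Appendix B.2, worker $(b,k,1)$ computes a deterministic number $c_{bk}$ within $1/n$ of $\cos\frac{(2k-1)\pi}{2N}$. Put $\eta=1/(8N^2\log n)$, so that $1/n=o(\eta)$.

**Selection and its certificate.** Worker $(b,k,1)$ attends to the examples $i$ of batch $b$ in two ways.

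- With score $-n^{10}(x_i-c_{bk})^2$, it obtains the mean of $i$ and of $i^2$, and hence the variance $V$ of the index.
- With score $-n^{12}(x_i-c_{bk})^2$, it obtains the mean $(\xi_k,\upsilon_k)$ of $(x_i,y_i)$.

It reads the query $x$ and computes the penalty
$$q_{bk}=24V+\frac{(\xi_k-c_{bk})^2}{\eta^2}+\frac6{1+n^6(x-\xi_k)^2}.$$
Lemma 2 applies to this formula on every prompt. Call batch $b$ *valid* if $\max_kq_{bk}\le3$.

If an integer random variable has largest atom $\pi_*$, its variance is at least $(1-\pi_*)/2$. In a valid batch $V\le1/8$, so the first head gives weight at least $3/4$ to one example. That example leads by more than $1$ in the first score, and thus by more than $n^2$ in the second.

Hence $(\xi_k,\upsilon_k)$ is within $O^*(e^{-n^2})$ of an actual example, and we identify it with that example. Validity then gives
$$\upsilon_k=f(\xi_k),\qquad\Big|\xi_k-\cos\tfrac{(2k-1)\pi}{2N}\Big|\le2\eta,\qquad|x-\xi_k|\ge\tfrac12n^{-3}.\tag{5}$$
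Consecutive Chebyshev points are at least $4/N^2$ apart. So $\xi_1>\dots>\xi_N$, with gaps at least $N^{-2}$.

**Interpolation in a valid batch.** For a polynomial $Q$ of degree less than $N$, Proposition 1(i)–(ii) and (5) give
$$\|Q\|_\infty\le\log n\,\Big(\max_k|Q(\xi_k)|+2\eta N^2\|Q\|_\infty\Big).$$
Thus the interpolation operator $\mathsf L$ at the nodes $\xi_k$ has norm at most $2\log n$, and
$$|\mathsf Lf(x)-f(x)|\le(1+2\log n)E_{N-1}(f).\tag{6}$$
We evaluate it by the barycentric formula
$$\mathsf Lf(x)=\frac{\sum_k\lambda_k\upsilon_k/(x-\xi_k)}{\sum_k\lambda_k/(x-\xi_k)},\qquad\lambda_k=\prod_{j\ne k}\frac1{2(\xi_k-\xi_j)}.\tag{7}$$

Worker $(b,k,j)$ reads $\xi_k$ and $\xi_j$, and computes $\log\big(4(\xi_k-\xi_j)^2+\mathbf 1\{j=k\}\big)$. One head sums these numbers over $j$ to give $S_k$, and $\lambda_k=(-1)^{k-1}e^{-S_k/2}$. Further heads form the two sums in (7), and worker $(b,1,1)$ divides them.

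We check the ranges required by Lemma 2. The node gaps and (5) cover the logarithms and the divisions by $x-\xi_k$. The number $2^{N-1}\lambda_k$ is the leading coefficient of a Lagrange polynomial, so Proposition 1(iii) gives $|\lambda_k|\le\log n$. This covers the exponential. The denominator of (7) is the reciprocal of
$$2^{N-1}\prod_k(x-\xi_k)=T_N(x)-\mathsf LT_N(x),$$
so its magnitude is at least $1/(1+2\log n)$.

Every valid batch therefore returns $\mathsf Lf(x)+O^*(e^{-\sqrt n})$. An invalid batch returns some polynomially bounded number, and its effect on the other batches is $O^*(e^{-n^2})$.

**Combining the batches.** Worker $(b,1,1)$ attends to the workers $(b,k,1)$ with score $n^2q_{bk}$ and value $q_{bk}$. The result $\bar q_b$ is within $(\log N)/n^2$ of $\max_kq_{bk}$. The last token attends to the workers $(b,1,1)$ with score $-n^2\bar q_b$ and averages their predictions.

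Suppose some batch has $\max_kq_{bk}\le3/2$. Then the invalid batches receive total weight $O^*(e^{-n^2})$. By (6),
$$|G_n(\mathbf s)-f(x)|\le(1+2\log n)E_{N-1}(f)+O^*(e^{-\sqrt n}).\tag{8}$$

**Probability of success.** Fix $x$. A batch has $\max_kq_{bk}\le1+o(1)$ if all of the following hold.

1. Each $c_{bk}$ has an input of the batch within distance $\eta$. This fails with probability at most $Ne^{-c\eta n/N}\le Ne^{-c'(\log n)^2}$.
2. For each $k$, the distances $|x_i-c_{bk}|$ in the batch differ pairwise by at least $n^{-4}$. This fails with probability $O(Nn^{-2})$. When it holds, the first score has gap at least $n^2$, so $V=o(1)$.
3. No input of the batch lies within $n^{-2}$ of $x$. This fails with probability $O(1/n)$.

So each batch fails with probability at most $e^{-2}$, independently given $x$. Hence (8) holds outside an event of probability $e^{-2N}$, on which the error is polynomially bounded. Since $N=o(\sqrt n)$, squaring and taking expectations proves the first claim. The second follows from Proposition 1(iv). ∎

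### D.2 Proof of Theorem 3(b)

By Lemma 4, $G_n$ is $n^B$-Lipschitz for some $B\geq0$. Put
$$g=(\log n/n)^{2/3},\qquad k=\lceil2(B+1)\log n/\sqrt g\rceil.$$
Let $\alpha$ be the increasing affine map from $[-1,1-g]$ onto $[-1,1]$. For a constant $A=A(\rho)$, the function $f=A^{-k}\,T_k\circ\alpha$ belongs to $\mathcal A_\rho$.

On $[-1,1-g]$ we have $|f|\le A^{-k}$. On $[1-g/2,1]$ we have $\alpha\ge1+g/2$, and so
$$f\ge\tfrac12A^{-k}(1+\sqrt g)^k\ge\tfrac12n^{B+1}A^{-k}.$$

With probability at least $e^{-ng}g/4$, all context inputs lie in the first interval and the query lies in the second. The predictions for the tasks $f$ and $0$ then differ by at most $n^BA^{-k}$. One of the two errors is therefore at least $A^{-k}$, and
$$\mathcal R_f(G_n)+\mathcal R_0(G_n)\ge\tfrac g4\,e^{-ng}A^{-2k}\ge\exp\big(-Cn^{1/3}(\log n)^{2/3}\big).$$

For ReLU and linear heads, draw affine tasks with coefficients uniform on a small square centered at the origin. These tasks lie in $\mathcal A_\rho$ and satisfy Assumption 2. Theorem 2(a) bounds their average risk from below, and hence also the supremum. ∎
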